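\documentclass[a4paper, 12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs, fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\G}{\mathscr{G}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\He}{He}

\title{Gibbs posteriors for multivariate quantiles: \\ a dimension-free Bernstein--von Mises theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

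\maketitle

\begin{abstract}
The Gibbs posterior for a geometric quantile is known to be asymptotically Gaussian when the dimension $d$ is fixed. For the Euclidean norm, we remove every restriction on $d$. When the learning rate is scaled so that the posterior spread matches the sampling error, the posterior is within total variation distance $O_P(n^{-1/2})$ of an explicit Gaussian, however fast $d$ grows, and this rate is optimal. No sparsity, density, or tail condition is needed. The Gaussian must be recentered: for skewed distributions, the usual approximation centered at the sample quantile is valid if and only if $d=o(n)$. For a general $\ell_r$-norm and regular bounded data, we obtain the rate $(d/n^{\alpha})^{1/2}$, where $\alpha=\min(1,r-\frac12)$, with a logarithmic factor at $r=\frac32$. When $r\notin\{\frac32,2\}$, no choice of Gaussian improves this rate in general.

\smallskip

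\emph{Keywords and phrases:} Brascamp--Lieb inequality; critical dimension; learning rate; spatial median; total variation.
\end{abstract}

\section{Introduction}
\label{S:intro}

The spatial median, and more generally the geometric quantiles of \citet{chaudhuri}, summarize a distribution $P$ on $\RR^d$ without any moment assumptions. They are defined by minimizing an expected loss and are not parameters of a model. A natural posterior distribution for them is therefore the Gibbs posterior, in which the empirical risk, multiplied by a learning rate $\omega$, takes the place of the negative log-likelihood.

\citet{bm} studied this construction for fixed $d$ and $\omega$. They proved root-$n$ concentration and a Bernstein--von Mises theorem, with no rate for the Gaussian approximation. They left the case $d\gg n$ open, and suggested that it would call for low-dimensional structure such as sparsity. Since then, fixed-dimensional Bernstein--von Mises theorems have been given for general Gibbs posteriors \citep{miller, martin.syring} and for log-concave posteriors without smoothness conditions \citep{brunel}. In infinite dimensions there are concentration results \citep[e.g.,][]{mildner}, but these do not describe the posterior's shape.

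For growing $d$, the strongest general results that we know of concern smooth log-posteriors. The error of the Laplace approximation is of order $d/n^{1/2}$, up to model-dependent factors \citep{katsevich.a, katsevich.b}, and \citet{katsevich.rigollet} obtain the same order for the Gaussian variational approximation. If the prior is strong enough, $d$ can be replaced by an effective dimension \citep{spokoiny, katsevich.spokoiny}. The quantile loss is not smooth, and a flat prior does not reduce the dimension. On the other hand, error bounds for \emph{point estimates} of the spatial median need not involve $d$ at all \citep{cardot, minsker.strawn}.

Can the entire posterior be approximated in a similarly dimension-free way? We show that it can for the Euclidean norm, and we find the critical dimension for the other $\ell_r$-norms with $r\neq\frac32$. Section~\ref{S:background} sets the notation, and Section~\ref{SS:def} defines a Gaussian through a convex problem in $d+1$ variables. Section~\ref{SS:theory} contains the results. Theorem~\ref{thm:finite} bounds the error of this Gaussian for every data set, with an absolute constant. Theorem~\ref{thm:bvm} turns that bound into a Bernstein--von Mises theorem with the optimal rate in any dimension, and shows when the classical centering fails. Theorem~\ref{thm:lr} treats general $r$. The learning rate is discussed in Section~\ref{SS:learning}, examples are in Section~\ref{S:examples}, and Section~\ref{S:discuss} lists what remains open. All proofs are in the Appendix.

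\section{Background}
\label{S:background}

\subsection{Multivariate quantiles}

Fix $r\in(1,\infty)$, let $q$ be its conjugate exponent, and let $u\in\RR^d$ satisfy $\|u\|_q<1$. We write $|\cdot|$ for the Euclidean norm and $Pf=\int f\,dP$. With the loss
\[ \ell_\theta(x)=\|x-\theta\|_r+\langle u,x-\theta\rangle, \]
the $u$-quantile $\theta^\star$ minimizes $P(\ell_\theta-\ell_0)$. Given an iid sample $X_1,\ldots,X_n$ with empirical distribution $\PP_n$, the sample quantile $\hat\theta_n$ minimizes $\PP_n\ell_\theta$. Using dots for derivatives in $\theta$, put
\[ V=P\ddot\ell_{\theta^\star}, \qquad \Delta_n=n^{1/2}V^{-1}\PP_n\dot\ell_{\theta^\star}. \]

\subsection{Gibbs posterior distributions}

We use the prior $\nm_d(\mu,\lambda^{-1}I)$, where $\lambda=0$ stands for the flat prior. The Gibbs posterior \citep[e.g.,][]{bissiri} is
\begin{equation}
\label{eq:gibbs}
\Pi_n(d\theta)\propto e^{-F(\theta)}\,d\theta, \qquad F(\theta)=\omega n\,\PP_n\ell_\theta+\tfrac{\lambda}{2}|\theta-\mu|^2 .
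\end{equation}
It is proper because $\|u\|_q<1$. Let $\TV(\Pi,Q)=\sup_B|\Pi(B)-Q(B)|$. For fixed $d$, the theorem of \citet{bm} says that $\Pi_n$ is asymptotically equivalent in total variation to each of\footnote{Their Theorem~2 displays $\omega\Delta_n$ as the mean of $n^{1/2}(\theta-\theta^\star)$. This should read $-\Delta_n$, in agreement with the version centered at $\hat\theta_n$ that they state after the theorem.}
\[ \widehat Q_n=\nm_d\bigl(\hat\theta_n,(n\omega V)^{-1}\bigr) \quad\text{and}\quad Q_n^\star=\nm_d\bigl(\theta^\star-n^{-1/2}\Delta_n,(n\omega V)^{-1}\bigr). \]
We will also bound from below the distance to the \emph{nearest} Gaussian,
\[ \DD_n=\inf\{\TV(\Pi_n,G): G \text{ Gaussian on } \RR^d\}. \]

\section{Gibbs posteriors for high-dimensional quantiles}

\subsection{Definition of the approximation}
\label{SS:def}

Let $r=2$. In high dimension, posterior draws lie near a sphere of some radius $s$ about the posterior's center $m$, and their displacements are almost orthogonal to any given direction. The distance from a draw to $X_i$ is thus close to $(|X_i-m|^2+s^2)^{1/2}$, and this is the value around which the loss should be expanded. Accordingly, let $(m,s)$ minimize the strictly convex and coercive function
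\begin{equation}
\label{eq:ms}
(\theta,t)\mapsto \omega\sum_{i=1}^n(|X_i-\theta|^2+t^2)^{1/2}-n\omega\langle u,\theta\rangle+\frac\lambda2(|\theta-\mu|^2+t^2)-d\log t
\end{equation}
on $\RR^d\times(0,\infty)$. Put $x_i=X_i-m$ and $a_i=(|x_i|^2+s^2)^{1/2}$, and define
\[ W=\lambda+\omega\sum_{i=1}^n\frac1{a_i}, \qquad H=WI-\omega\sum_{i=1}^n\frac{x_ix_i^\top}{a_i^3}, \qquad Q_n=\nm_d(m,H^{-1}). \]
The smoothed norm in \eqref{eq:ms} is an old device in facility location \citep{eyster}, and $d\log t$ is the entropy term familiar from variational inference.

The accuracy of $Q_n$ is governed by three statistics, all with values in $[0,1]$:
\[ \delta=\frac{s\omega}{W}\sum_{i=1}^n\frac1{a_i^2}, \qquad
\gamma=\frac1W\Bigl\{\lambda+\omega\inf_{L}\sum_{i=1}^n\frac{\dist(X_i,L)^2}{a_i^3}\Bigr\}, \qquad
\tau=\frac{|\sum_i a_i^{-3}x_i|}{\sum_i a_i^{-2}} . \]
The infimum is over all affine lines $L$. Here $\delta$ compares the posterior radius with the spread of the data, $\gamma$ measures how far the data are from collinear, and $\tau$ measures their skewness about $m$.

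\subsection{Asymptotic properties}
\label{SS:theory}

We begin with an inequality that involves no sampling assumptions.

\begin{theorem}
\label{thm:finite}
Let $r=2$. There is an absolute constant $C$ such that, for all $n,d,u,\omega,\lambda,\mu$ and all data not contained in a line,
\[ \TV(\Pi_n,Q_n)\le C\gamma^{-4}\delta . \]
Conversely, for each $\eta>0$ there is $c=c(\eta)>0$ such that $\DD_n\ge c\delta$ whenever $\gamma\wedge\tau\ge\eta$, $d\ge1/c$, and $\delta\le c$.
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:finite}.
\end{proof}

For iid data, we let $d$, $P$, and $u$ vary freely with $n$. In the following assumptions, $K\ge1$ and $\nu>1$ are constants, while $\rho>0$ is an arbitrary scale. One should think of $\rho$ as the typical size of $|X-\theta^\star|$, so that $\rho=d^{1/2}$ when the coordinates are of order one.

\begin{assumption}
\label{a:line}
For every line $L$, $P\{|X-\theta^\star|\le K\rho,\ \dist(X,L)\ge\rho/K\}\ge1/K$.
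\end{assumption}

\begin{assumption}
\label{a:ball}
$P(\rho/|X-\theta|)^\nu\le K$ whenever $|\theta-\theta^\star|\le\rho/K$.
\end{assumption}

\begin{assumption}
\label{a:prior}
The prior satisfies $\lambda(\rho+|\mu-\theta^\star|)\le K\omega$.
\end{assumption}

Conditions like the first two are standard for the spatial median in Hilbert space \citep{cardot}. For the lower bounds we also use the skewness condition
\begin{equation}
\label{eq:skew}
\rho^2\,\Bigl|P\frac{X-\theta^\star}{|X-\theta^\star|^3}\Bigr|\ge\frac1K .
\end{equation}
The rate is expressed through
\[ \eps_n=\Bigl(\frac{d}{n\omega\rho}\Bigr)^{1/2}. \]
As Section~\ref{SS:learning} explains, the learning rates suited to uncertainty quantification have $\omega\rho\asymp d$. For these, $\eps_n\asymp n^{-1/2}$ in every dimension.

\begin{theorem}
\label{thm:bvm}
Let $r=2$ and suppose Assumptions~\ref{a:line}--\ref{a:ball} hold. For each $\eta>0$ there is $C=C(K,\nu,\eta)$ such that, for all $n\ge C$ and all $d$, the following statements hold with probability at least $1-\eta$, simultaneously for all $(\omega,\lambda,\mu)$ satisfying Assumption~\ref{a:prior} and $\eps_n\le1/C$.
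\begin{itemize}
\item[(a)] We have
\[ \TV(\Pi_n,Q_n)\le C\eps_n^{(\nu\wedge2)-1} \quad\text{and}\quad \int|\theta-\theta^\star|^2\,Q_n(d\theta)\le C\rho^2(n^{-1}+\eps_n^2). \]
\item[(b)] If $\nu>2$, $d\ge C$, and \eqref{eq:skew} holds, then $\DD_n\ge\eps_n/C$.
\item[(c)] Suppose $K^{-1}\le\omega\rho/d\le K$. If $\nu\ge2$, then $\TV(\Pi_n,\widehat Q_n)\le C(d/n)^{1/2}$. If the conditions in (b) hold and $\lambda=0$, then
\[ \TV(\Pi_n,G)\ge C^{-1}\min\{1,(d/n)^{1/2}\} \]
for every distribution $G$ that is symmetric about $\hat\theta_n$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:bvm}.
\end{proof}

We record some consequences.
\begin{itemize}
\item If $\nu\ge2$ and $\omega\rho\asymp d$, then $\TV(\Pi_n,Q_n)=O_P(n^{-1/2})$ with no condition on $d$. By (b), no other Gaussian does better in general. By (a) and Markov's inequality, $\Pi_n(|\theta-\theta^\star|>M_n\rho n^{-1/2})\to0$ in probability for any $M_n\to\infty$. So the root-$n$ concentration of \citet{bm} also holds in every dimension, relative to the scale of the data.
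\item If $n\omega\rho$ is read as the sample size, the quantity $d/n^{1/2}$ in the smooth theory becomes $d^{1/2}\eps_n$. For $\nu\geq2$, our bound is smaller by the factor $d^{1/2}$. Part (c) shows that the Laplace approximation, which is centered at $\hat\theta_n$ under a flat prior, does lose this factor.
\item Multiplying the prior density by a function $\pi\geq0$ changes $\Pi_n$ by at most $\Pi_n|\pi/\pi(\theta^\star)-1|$ in total variation. So, for fixed $d$ and $P$, convergence to $Q_n$ extends to every bounded prior density that is continuous and positive at $\theta^\star$.
\end{itemize}

Next we turn to general $r$, under a stronger condition on $P$ that still allows dependent coordinates.

\begin{assumption}
\label{a:lr}
$P$ is supported on $\theta^\star+[-K,K]^d$, and the conditional distribution of each coordinate given the others has a density that is $K$-Lipschitz on $\RR$. The learning rate is $\omega=\beta d^{1-1/r}$ for a nonrandom $\beta\in[K^{-1},K]$. The prior satisfies $\lambda\le K$ and $\|\mu-\theta^\star\|_\infty\le K$.
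\end{assumption}

For $r=2$, this is again the scaling $\omega\rho\asymp d$. Let $\phi(t)=|t|^{r-1}\sign(t)$ and $N(x)=d^{-1/r}\|x\|_r$. Write $X^{(j)}$ for the $j$th coordinate of $X\sim P$ and $p_j$ for its density, and put
\[ A_j(t)=P\bigl\{N(X-\theta^\star)^{1-r}\phi(X^{(j)}-\theta_j^\star-t)\bigr\}. \]
Finally, let $\alpha=\min(1,r-\frac12)$ and
\[ \eps_{n,r}=(d/n^\alpha)^{1/2} \quad (r\ne\tfrac32), \qquad \eps_{n,3/2}=\{d\log(en)/n\}^{1/2}. \]

\begin{theorem}
\label{thm:lr}
Let $r\in(1,\infty)$ and suppose Assumption~\ref{a:lr} holds. There is $C=C(K,r)$ such that the following hold for all $n$ and all $d\ge C$.
\begin{itemize}
\item[(a)] $P^n\,\TV(\Pi_n,Q_n^\star)\le C\eps_{n,r}$.
\item[(b)] Suppose either that $r<\frac32$ and $\min_jp_j(\theta_j^\star)\ge1/K$, or that $r>\frac32$ and $\min_j|A_j''(0)|\ge1/K$. If $d\le n^\alpha/C$, then $\DD_n\ge\eps_{n,r}/C$ with probability at least $\frac12$.
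\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{proof:lr}.
\end{proof}

Thus, for $r\ne\frac32$, the Bernstein--von Mises theorem holds in its original form when $d=o(n^\alpha)$. Under the conditions in (b), it fails for every choice of Gaussian when $d$ is a small constant multiple of $n^\alpha$. Those conditions can be met for every $r\notin\{\frac32,2\}$; see Example~\ref{ex:lr}. They cannot be met for $r=2$, because $A_j$ is then affine.

\subsection{Choice of the learning rate}
\label{SS:learning}

Let $r=2$. Under Assumptions~\ref{a:line}--\ref{a:ball}, the eigenvalues of $V$ are of order $1/\rho$, and $P|\dot\ell_{\theta^\star}|^2\in[K^{-5},1]$. Hence the sandwich covariance $n^{-1}V^{-1}P(\dot\ell_{\theta^\star}\dot\ell_{\theta^\star}^\top)V^{-1}$ of the sample quantile has trace of order $\rho^2/n$. The proof of Theorem~\ref{thm:bvm} shows that $\tr H^{-1}\asymp\rho^2\eps_n^2$. The two are of the same order exactly when $\omega\rho\asymp d$.

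In practice $\omega$ is chosen from the data, for instance by the bootstrap method of \citet{syring.martin}. The theory of \citet{bm} treats $\omega$ as a constant. Theorem~\ref{thm:bvm} is uniform in $\omega$, so it covers any data-driven choice in the stated range. Theorem~\ref{thm:finite} is deterministic, so it also applies to bootstrap samples.

\section{Examples}
\label{S:examples}

\begin{example}
Let $P$ be a fixed distribution on $\RR^d$, $d\ge2$, with a locally bounded density, as in \citet{bm}. Assumptions~\ref{a:line}--\ref{a:ball} hold with $\rho=1$ and any $\nu\in(1,d)$. For fixed $\omega$, Theorem~\ref{thm:bvm} gives the rate $n^{-1/2}$ if $d\ge3$, and $n^{-b}$ for every $b<\frac12$ if $d=2$.
\end{example}

\begin{example}
Suppose $d\ge4$, $P$ has a density bounded by $K_0^d$, and $P(|X-\theta^\star|\le K_0d^{1/2})\ge\frac12$. A ball of radius $td^{1/2}$ in dimension $k\in\{d-1,d\}$ has volume at most $(Ct)^k$. It follows that Assumptions~\ref{a:line}--\ref{a:ball} hold with $\rho=d^{1/2}$, $\nu=3$, and $K$ depending only on $K_0$. With a flat prior, $Q_n$ is therefore valid for all $d$ if $\omega\asymp d^{1/2}$, and for $d=o(n^2)$ if $\omega$ is held fixed.

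In particular, take $P=\nm_d(0,I)$ and fix $|u|\in(0,1)$. Comparing the risks at $\theta^\star$ and $0$ gives $|\theta^\star|\le2d^{1/2}/(1-|u|)$. As $d\to\infty$, $|X-\theta^\star|^2/(d+|\theta^\star|^2)\to1$ in probability, so the left side of \eqref{eq:skew} is $|u|d/(d+|\theta^\star|^2)+o(1)$. Thus \eqref{eq:skew} holds even for standard normal data. For $\omega\asymp d^{1/2}$, the classical approximation $\widehat Q_n$ is then valid if and only if $d=o(n)$.
\end{example}

\begin{example}
\label{ex:lr}
Let the coordinates be iid with a fixed, compactly supported Lipschitz density $p$. Take $u=-P\nabla\|X\|_r$, so that $\theta^\star=0$. For $r<\frac32$, Theorem~\ref{thm:lr}(b) applies as soon as $p(0)>0$; this includes medians of symmetric distributions. For $r>\frac32$, take $p$ supported on $[1,2]$. Then
\[ A_j''(0)=(r-1)(r-2)\,P\{N(X)^{1-r}(X^{(j)})^{r-3}\}, \]
which is bounded away from zero, uniformly in $d$, unless $r=2$.
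\end{example}

\section{Concluding remarks}
\label{S:discuss}

For the Euclidean norm, the Gaussian shape of the Gibbs posterior requires only that the posterior radius be small relative to the spread of the data, and that the data not be nearly collinear. For other $\ell_r$-norms, each coordinate contributes its own departure from normality, and these contributions add up. The leading departure comes from skewness when $r>\frac32$, and from the roughness of the loss when $r<\frac32$.

Several questions are not settled here.
\begin{itemize}
\item At $r=\frac32$ we prove only an upper bound. Theorem~\ref{thm:lr} also uses bounded support, which we have not tried to relax.
\item Our high-dimensional results are for flat and isotropic Gaussian priors, and concentration is relative to $\rho$. They do not give consistency in the unscaled Euclidean norm when $\rho^2\gg n$. Sparsity priors remain of interest for that purpose.
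\item As in fixed dimension, $H^{-1}$ is not the sandwich covariance, and we make no claim about the coverage of credible sets.
\end{itemize}

\appendix

\section{Proofs}

\subsection{Preliminary results}

The positive constants $c$ and $C$ may change from line to line. For a nondegenerate Gaussian $Q=\nm_d(m,H^{-1})$, write $\|\cdot\|_{Q,p}$ for the $L^p(Q)$ norm, and put
\[ z=H^{1/2}(\theta-m), \qquad g(\theta)=F(\theta)-\tfrac12|z|^2, \qquad J=\|H^{-1/2}\nabla g\|_{Q,2}. \]
In the first two lemmas, $m$ and $H$ are arbitrary.

We use the inequality of \citet{brascamp.lieb}: if a probability measure has density proportional to $e^{-U}$, where $U$ is $C^2$ with positive definite Hessian, then $\var f\le\E\{\nabla f^\top(\nabla^2U)^{-1}\nabla f\}$ for compactly supported Lipschitz $f$. Applying a variance inequality to the square root of a density ratio is a known way to bound the Hellinger distance; see \citet{huggins}, and \citet{kasprzak} for a related log-Sobolev argument. We need the following localized form.

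\begin{lemma}
\label{lem:upper}
Let $\kappa$ be positive and continuous on an open set $\Omega$, with $\nabla^2F\succeq\kappa I$ almost everywhere on $\Omega$. For any Lipschitz $\chi:\RR^d\to[0,1]$ with compact support in $\Omega$,
\[ \TV(\Pi_n,Q)\le\|\kappa^{-1/2}(\tfrac12\chi\nabla g+\nabla\chi)\|_{Q,2}+\|1-\chi\|_{Q,2}. \]
\end{lemma}

\begin{proof}
Let $f=(dQ/d\Pi_n)^{1/2}$, which is proportional to $e^{g/2}$. By Cauchy--Schwarz, $\TV(\Pi_n,Q)^2\le1-(\Pi_nf)^2=\var_{\Pi_n}f$. Hence
\[ \TV(\Pi_n,Q)\le\{\var_{\Pi_n}(\chi f)\}^{1/2}+\|1-\chi\|_{Q,2}. \]
Since $\nabla(\chi f)=f(\frac12\chi\nabla g+\nabla\chi)$, it suffices to show that $\var_{\Pi_n}(\chi f)\le\Pi_n\{\kappa^{-1}|\nabla(\chi f)|^2\}$.

Let $k_t$ be a smooth, even probability density supported in the ball of radius $t$, and set $F_t=F*k_t+t|\theta|^2$. Convexity of $F$ gives $F_t\ge F$ and $\nabla^2F_t\succ0$. The distributional Hessian of a convex function dominates its pointwise Hessian, so $\nabla^2F_t\succeq(\kappa*k_t)I$ on the support of $\chi$ for small $t$. Apply the Brascamp--Lieb inequality to $e^{-F_t}$ and the function $\chi f$, and let $t\to0$ by dominated convergence.
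\end{proof}

The lower bounds use the third-order Hermite component of $g$, whose role as the leading error term was identified by \citet{katsevich.rigollet}. To handle all Gaussians at once, we combine it with an invariance in the spirit of \citet{kac}. Two standard facts are needed \citep{janson}. Let $\Xi$ be a linear combination of Hermite polynomials of total degree $k$. If $z$ and $z'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\E\{\Xi(z)\mid z'\}=\varrho^k\Xi(z')$ (Mehler's formula). Also, the Gaussian $L^4$ norm of $\Xi$ is at most $3^{k/2}$ times its $L^2$ norm.

\begin{lemma}
\label{lem:lower}
Let $\Xi$ be as above, with $k=3$ and $Q\,\Xi(z)^2=1$, and suppose $b=Q\{g\,\Xi(z)\}>0$. Then, for an absolute constant $c$,
\[ \DD_n\ge c\,(b\wedge1)\,\{c(b/J)^4-\TV(\Pi_n,Q)\}. \]
\end{lemma}

\begin{proof}
On triples $(\theta^1,\theta^2,\theta^3)$ with average $\bar\theta$, let $T$ replace each $\theta^k$ by $\tilde\theta^k=2\bar\theta-\theta^k$. It acts by a $3\times3$ orthogonal involution that fixes $(1,1,1)$. So it preserves Lebesgue measure, and it preserves $G^{\otimes3}$ for every Gaussian $G$. The image of $\Pi_n^{\otimes3}$ under $T$ has density $e^\Psi$ with respect to $\Pi_n^{\otimes3}$, where
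\[ \Psi=\sum_{k=1}^3\{F(\theta^k)-F(\tilde\theta^k)\}=\sum_{k=1}^3\{g(\theta^k)-g(\tilde\theta^k)\}. \]
Comparing both measures with $G^{\otimes3}$ gives $6\DD_n\ge\frac12\Pi_n^{\otimes3}|e^\Psi-1|$.

Under $Q^{\otimes3}$, the Gaussian Poincar\'e inequality shows that $\Psi$ has $L^2$ norm at most $6J$. The correlations of $\theta^1$ with $\tilde\theta^1,\tilde\theta^2,\tilde\theta^3$ are $-\frac13,\frac23,\frac23$. So Mehler's formula gives
\[ Q^{\otimes3}\{\Psi\,\Xi(z^1)\}=b\,\{1-(-\tfrac13)^3-2(\tfrac23)^3\}=\tfrac49b. \]
Splitting this expectation on the event $B=\{|\Psi|>\frac29b\}$ and using H\"older's inequality,
\[ \tfrac49b\le\tfrac29b+6J\cdot3^{3/2}\,Q^{\otimes3}(B)^{1/4}. \]
Therefore $\Pi_n^{\otimes3}(B)\ge c(b/J)^4-3\TV(\Pi_n,Q)$. On $B$ we have $|e^\Psi-1|\ge c(b\wedge1)$, and the claim follows.
\end{proof}

The last lemma collects the properties of the sample needed for Theorem~\ref{thm:bvm}. For $t\ge0$, let $f_t(\theta)=\PP_n(|X-\theta|^2+t^2)^{1/2}-\langle u,\theta\rangle$.

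\begin{lemma}
\label{lem:sample}
Let $r=2$, and suppose Assumptions~\ref{a:line}--\ref{a:ball} hold with $\theta^\star=0$ and $\rho=1$. There are $c,C$, depending only on $(K,\nu,\eta)$, such that for $n\ge C$, with probability at least $1-\eta$:
\begin{itemize}
\item[(i)] $\PP_n(|X|\le K)\ge c$ and $\inf_L\PP_n\{1(|X|\le K)\dist(X,L)^2\}\ge c$;
\item[(ii)] each $f_t$, $t\in[0,1]$, is $c$-strongly convex on the unit ball, and $|\hat\theta_n|\le Cn^{-1/2}$;
\item[(iii)] $\PP_n|X|^{-\nu}+\PP_n|X-\hat\theta_n|^{-\nu}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The vector $Z=1(|X|\le K)(1,X,|X|^2,XX^\top)$ is bounded in a Hilbert space, using the Frobenius norm for the last entry. So $(\PP_n-P)Z$ has mean square at most $C/n$. A line meeting the ball of radius $2K$ can be written as $y+\RR v$, with $|v|=1$, $y\perp v$, and $|y|\le2K$. For such a line,
\[ \dist(x,L)^2=|x|^2-\langle x,v\rangle^2-2\langle x,y\rangle+|y|^2. \]
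Thus the quantity in (i) is a uniformly bounded linear functional of $\PP_nZ$, and its value at $PZ$ is at least $K^{-3}$. Every other line is at distance at least $K$ from $\{|x|\le K\}$, a set of probability at least $1/K$. Hence (i) holds with probability $1-C/n$.

(ii) The second derivative of $f_t$ at $\theta$ in a unit direction $v$ is at least
\[ \PP_n\bigl\{\dist(X,\theta+\RR v)^2\,(|X-\theta|^2+t^2)^{-3/2}\bigr\}, \]
so (i) gives strong convexity. The first-order condition for $\theta^\star$ shows that $\nabla f_0(0)$ has mean zero, and its mean square is at most $1/n$. The bound on $\hat\theta_n$ follows.

(iii) Let $\hat\theta_{-i}$ be a sample quantile computed without $X_i$. Deleting one summand from $f_0$ changes the strong convexity bound just obtained by $O(1/n)$, and changes subgradients by at most $2/n$. So on the events above, $\max_i|\hat\theta_{-i}-\hat\theta_n|\le C/n$, and $|\hat\theta_{-i}|\le1/K$ for all $i$. By independence and Assumption~\ref{a:ball},
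\[ \E\{1(|\hat\theta_{-i}|\le1/K)\,|X_i-\hat\theta_{-i}|^{-\nu}\}\le K. \]
By Markov's inequality, we may therefore also assume that $n^{-1}\sum_i|X_i-\hat\theta_{-i}|^{-\nu}\le C$ and $\PP_n|X|^{-\nu}\le C$. In particular, $|X_i-\hat\theta_{-i}|\ge(Cn)^{-1/\nu}$ for all $i$. Since $\nu>1$, it follows for large $n$ that $|X_i-\hat\theta_n|\ge\frac12|X_i-\hat\theta_{-i}|$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{proof:finite}

Take $Q=Q_n$, and write $h=\theta-m$, $\sigma^2=1/W$, and $A=\omega\sum_ia_i^{-2}$, so that $\delta=s\sigma^2A$. The first-order conditions for \eqref{eq:ms} are
\begin{equation}
\label{eq:foc}
\lambda(m-\mu)-n\omega u=\omega\sum_i\frac{x_i}{a_i}, \qquad s^2=d\sigma^2 .
\end{equation}
In particular, $\sigma\le s\le a_i$.

\medskip

\emph{Curvature.} By Cauchy--Schwarz, $|x_i-h|\le a_i(1+|h|^2/s^2)^{1/2}$. So, for a unit vector $v$ and $\theta\notin\{X_1,\ldots,X_n\}$,
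\[ v^\top\nabla^2F(\theta)v=\lambda+\omega\sum_i\frac{\dist(X_i,\theta+\RR v)^2}{|x_i-h|^3}\ge\kappa(\theta):=\frac{\gamma W}{(1+|h|^2/s^2)^{3/2}}. \]
Similarly, $v^\top Hv=\lambda+\omega\sum_ia_i^{-3}\{\dist(X_i,m+\RR v)^2+s^2\}$, so $\gamma WI\preceq H\preceq WI$. Since $H^{-1}-\sigma^2I=\sigma^2H^{-1}(WI-H)$ and $\tr(WI-H)\le W$, the second equation in \eqref{eq:foc} gives
\begin{equation}
\label{eq:trace}
s^2\le\tr H^{-1}\le s^2+\sigma^2/\gamma .
\end{equation}

Put $\xi=|h|^2-s^2$ and $y_i=|x_i-h|^2-a_i^2=\xi-2\langle x_i,h\rangle$. The Frobenius norm of $H^{-1}$ is at most $d^{1/2}\sigma^2/\gamma=\sigma s/\gamma$. Together with \eqref{eq:trace}, the usual moment bounds for Gaussian linear and quadratic forms give
\begin{equation}
\label{eq:moments}
\|h\|_{Q,8}\le\frac{Cs}{\gamma^{1/2}}, \quad \|\xi\|_{Q,8}\le\frac{C\sigma s}{\gamma}, \quad \|y_i\|_{Q,8}\le\frac{C\sigma a_i}{\gamma}, \quad \|\kappa^{-1/2}\|_{Q,4}\le\frac{C\sigma}{\gamma^{5/4}}.
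\end{equation}
The gain of $d^{1/2}$ occurs here: $\xi$ has order $\sigma s$, whereas $|h|^2$ has order $s^2$.

\medskip

\emph{Upper bound.} By \eqref{eq:foc}, $\nabla g=\omega\sum_ie_i$, where
\begin{align}
e_i&=\frac{h-x_i}{|h-x_i|}-\frac{h-x_i}{a_i}+\frac{x_i\langle x_i,h\rangle}{a_i^3} \notag\\
&=(h-x_i)\Bigl(\frac1{|h-x_i|}-\frac1{a_i}+\frac{y_i}{2a_i^3}\Bigr)-\frac{h\,y_i}{2a_i^3}+\frac{x_i\,\xi}{2a_i^3}. \label{eq:e}
\end{align}
With $t=|h-x_i|/a_i$, the first term in \eqref{eq:e} has norm
\[ \tfrac12(t-1)^2(t+2)\le(t^2-1)^2=y_i^2/a_i^4. \]
So \eqref{eq:moments} gives $\|e_i\|_{Q,4}\le C\gamma^{-2}\sigma s/a_i^2$, and therefore
\begin{equation}
\label{eq:grad}
\|\nabla g\|_{Q,4}\le C\gamma^{-2}\sigma sA .
\end{equation}
Apply Lemma~\ref{lem:upper} with $\Omega=\RR^d$ and cutoffs $\chi\uparrow1$ whose Lipschitz constants tend to zero. In the limit,
\[ \TV(\Pi_n,Q_n)\le\tfrac12\|\kappa^{-1/2}\|_{Q,4}\|\nabla g\|_{Q,4}\le C\gamma^{-13/4}\sigma^2sA\le C\gamma^{-4}\delta . \]

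\medskip

\emph{Lower bound.} Now let constants depend on $\eta$. Let $v$ be the unit vector along $\sum_ia_i^{-3}x_i$. Since $\|\langle v,h\rangle\|_{Q,4}\le C\sigma$, equations \eqref{eq:moments} and \eqref{eq:e} give
\[ \|\langle v,\nabla g\rangle-\tfrac12\tau A\xi\|_{Q,2}\le C\sigma^2A . \]
Let $\bar v=H^{1/2}v/|H^{1/2}v|$ and $\Xi(z)=(2d+4)^{-1/2}\langle\bar v,z\rangle(|z|^2-d-2)$. This is a combination of Hermite polynomials of degree three with unit norm. Gaussian integration by parts gives
\[ b=Q\{g\,\Xi(z)\}=\frac{Q\{\langle v,\nabla g\rangle(|z|^2-d)\}}{|H^{1/2}v|\,(2d+4)^{1/2}} . \]
We have $Q\{\xi(|z|^2-d)\}=2\tr H^{-1}\ge2s^2$, so the numerator is at least $As^2(\tau-Cd^{-1/2})$. Also, $|H^{1/2}v|\le1/\sigma$. Hence $b\ge\tau\delta/4$ for large $d$. By \eqref{eq:grad}, $J\le C\delta$. Lemma~\ref{lem:lower} now gives $\DD_n\ge c\delta$ once $\delta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}
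\label{proof:bvm}

Translating and rescaling, we may assume $\theta^\star=0$ and $\rho=1$; this replaces $(\omega,\lambda)$ by $(\omega\rho,\lambda\rho^2)$. We work on the event of Lemma~\ref{lem:sample}, with $\eta/3$ in place of $\eta$, and on two further events introduced below. None of them depends on $(\omega,\lambda,\mu)$. Put $\nu'=\nu\wedge2$ and $\hat x_i=X_i-\hat\theta_n$.

\medskip

\emph{Part (a).} For $t>0$, let $m(t)$ minimize $f_t(\theta)+\lambda|\theta-\mu|^2/(2n\omega)$. It is continuous in $t$ by the implicit function theorem. By Lemma~\ref{lem:sample}(iii), $\min_i|\hat x_i|\ge(Cn)^{-1/\nu}$. So $\nabla f_0(\hat\theta_n)=0$, and
\begin{equation}
\label{eq:shift}
\nabla f_t(\hat\theta_n)=\frac1n\sum_i\frac{\hat x_i}{|\hat x_i|}\bigl\{1-(1+t^2/|\hat x_i|^2)^{-1/2}\bigr\}.
\end{equation}
The term in braces is at most $(t/|\hat x_i|)^{\nu'}$, and the prior term has gradient at most $K/n$ at $\hat\theta_n$. By strong convexity, there is a constant $t_0>0$ such that
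\begin{equation}
\label{eq:mt}
|m(t)-\hat\theta_n|\le C(t^{\nu'}+n^{-1})\le t+C/n, \qquad t\le t_0 .
\end{equation}
For large $n$, the term $C/n$ is at most $\frac12\min_i|\hat x_i|$. So every $\theta$ on the segment from $\hat\theta_n$ to $m(t)$ satisfies $|\hat x_i|\le3(|X_i-\theta|^2+t^2)^{1/2}$, and hence
\begin{equation}
\label{eq:inverse}
\PP_n(|X-\theta|^2+t^2)^{-\nu/2}\le C .
\end{equation}

Let $W(t)=\lambda+\omega\sum_i(|X_i-m(t)|^2+t^2)^{-1/2}$. By \eqref{eq:inverse}, Lemma~\ref{lem:sample}(i), and $\lambda\le K\omega$, we have $W(t)\asymp n\omega$ on $(0,t_0]$. For small $\eps_n$, the equation $t^2W(t)=d$ therefore has a root $t\asymp\eps_n$ in this interval. Then $(m(t),t)$ is a stationary point of \eqref{eq:ms}, so it equals $(m,s)$. We conclude that
\[ s\asymp\eps_n, \qquad W\asymp n\omega, \qquad |m|\le C(n^{-1/2}+\eps_n). \]
Lemma~\ref{lem:sample}(i) gives $\gamma\ge c$ and $\delta\ge cs$. Since $a_i\ge s$, inequality \eqref{eq:inverse} gives
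\[ \delta\le Cs^{\nu'-1}\,n^{-1}\sum_ia_i^{-\nu'}\le Cs^{\nu'-1}. \]
Theorem~\ref{thm:finite} and \eqref{eq:trace} complete the proof of (a).

\medskip

\emph{Part (b).} Let $\vartheta=(\nu-2)\wedge1$, and let $B(p)=x/|p|^3$ for $p=(x,t)\in\RR^{d+1}$. Then
\[ |B(p)-B(p')|\le C|p-p'|^\vartheta(|p|^{-2-\vartheta}+|p'|^{-2-\vartheta}). \]
This follows from the mean value theorem if $|p-p'|\le|p|/2$, and from $|B(p)|\le|p|^{-2}$ otherwise. By \eqref{eq:inverse} and Lemma~\ref{lem:sample}(iii), both
\begin{equation}
\label{eq:two}
\frac1n\sum_i\frac{x_i}{a_i^3} \quad\text{and}\quad \frac1n\sum_i\frac{\hat x_i}{|\hat x_i|^3}
\end{equation}
are within $C(\eps_n+n^{-1/2})^\vartheta$ of $\PP_n(X/|X|^3)$. The vector $X/|X|^3$ has a bounded moment of order $\nu/2>1$. Truncating it at norm $M$ gives
\[ \E|(\PP_n-P)(X/|X|^3)|\le Mn^{-1/2}+2KM^{1-\nu/2}. \]
So, by \eqref{eq:skew}, outside an event of probability $\eta/3$, both vectors in \eqref{eq:two} have norm at least $1/(2K)$ when $n$ is large and $\eps_n$ is small. Thus $\tau\ge c$. Since $\gamma\ge c$ and $\delta\asymp\eps_n$, the lower bound in Theorem~\ref{thm:finite} applies.

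\medskip

\emph{Part (c).} Now $s\asymp n^{-1/2}$ and $W\asymp nd$, and $|m-\hat\theta_n|\le C/n$ by \eqref{eq:mt}. Let $\Lambda(p)=|p|^{-1}I-|p|^{-3}xx^\top$ for $p=(x,t)$. By homogeneity,
\[ \|\Lambda(p)-\Lambda(p')\|_{\rm op}\le5|p-p'|/(|p|\,|p'|). \]
So Cauchy--Schwarz and \eqref{eq:inverse} give $\|H/(n\omega)-\PP_n\Lambda(X,0)\|_{\rm op}\le Cn^{-1/2}$. Apply Chebyshev's inequality to the scalar $|X|^{-1}$ and, in Frobenius norm, to $XX^\top/|X|^3$. Outside an event of probability $\eta/3$, this gives $\|\PP_n\Lambda(X,0)-V\|_{\rm op}\le Cn^{-1/2}$. Since $cI\preceq V\preceq CI$, the Kullback--Leibler divergence between $Q_n$ and $\widehat Q_n$ is at most
\[ C\{d/n+nd\,|m-\hat\theta_n|^2\}\le Cd/n. \]
Pinsker's inequality and (a) give the upper bound.

For the lower bound, use $|1-(1+y)^{-1/2}-y/2|\le y^{1+\vartheta/2}$, $y\geq0$, in \eqref{eq:shift}. Together with the bound on the second vector in \eqref{eq:two}, this gives $|\nabla f_s(\hat\theta_n)|\ge cs^2$. Since $\lambda=0$, we have $\nabla f_s(m)=0$. By \eqref{eq:inverse}, the Hessian of $f_s$ is bounded by $C$ between $\hat\theta_n$ and $m$. Hence $|m-\hat\theta_n|\ge c/n$.

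The half-space $\{\theta:\langle\theta-\hat\theta_n,m-\hat\theta_n\rangle\le0\}$ has $G$-probability at least $\frac12$. Because $H\succeq cndI$, its $Q_n$-probability is at most $\Phi\{-c(d/n)^{1/2}\}$, where $\Phi$ is the standard normal distribution function. Therefore
\[ \TV(\Pi_n,G)\ge\tfrac12-\Phi\{-c(d/n)^{1/2}\}-Cn^{-1/2}, \]
which gives the claim for large $n$ and $d$. \qed

\subsection{Proof of Theorem~\ref{thm:lr}}
\label{proof:lr}

Take $\theta^\star=0$. We may assume $d\le n$, since otherwise there is nothing to prove. Constants depend only on $(K,r)$. The orders of all the moments used below depend only on $r$, and we take $d$, and hence $n$, large relative to them. Now $Q=Q_n^\star=\nm_d(m,H^{-1})$. The symbols $\E$ and $\Pr$ refer to the joint law of the data and a draw $\theta\sim Q$, and $X_{ij}$ is the $j$th coordinate of $X_i$.

Let $w(x)=N(x)^{1-r}$ and $\psi(x)=w(x)\phi(x)$, with $\phi$ applied coordinatewise. Then $\omega\nabla\|x\|_r=\beta\psi(x)$ and $\omega u=-\beta P\psi$. Differentiating once more gives
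\[ H=n\beta(D-M), \qquad m=(D-M)^{-1}(\PP_n-P)\psi, \]
where $D$ is diagonal with entries $D_j=P\{w(X)\phi'(X^{(j)})\}$, and
\[ M=(r-1)d^{-1}P\{N(X)^{1-2r}\phi(X)\phi(X)^\top\}. \]

\medskip

\emph{Step 1: moments.} The conditional densities are bounded by $K^2$, so any $k$ coordinates have joint density at most $K^{2k}$. Let $N_j$ be the value of $N(X)$ with the $j$th coordinate set to zero. The set $\{N_j\le t\}$ lies in an $\ell_1$-ball of radius $dt$ in $\RR^{d-1}$, so $P(N_j\le t)\le(Ct)^{d-1}$. Put $L=1+1/N(X)\le1+1/N_j$. Conditioning on the other coordinates gives, for fixed $k$ and any $f\ge0$,
\begin{equation}
\label{eq:cond}
P\{L^kf(X^{(j)})\}\le C\int_{-K}^Kf(x)\,dx .
\end{equation}
In particular, $D_j\le C$ and $|M_{jl}|\le C/d$.

The same conditioning shows that $A_j(t)=\int\phi(x-t)\tilde p_j(x)\,dx$ for a $C$-Lipschitz function $\tilde p_j$ supported on $[-K,K]$. Hence
\[ A_j'(0)=-D_j, \qquad A_j''(t)=-\int\phi'(x-t)\tilde p_j'(x)\,dx. \]
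Since $\phi'$ is locally integrable, $|A_j''(t)|\le C(1+|t|)^r$, and the functions $A_j''$ are equicontinuous at $0$, uniformly in $j$, $d$, and $P$.

Finally, splitting the integrals at $|x|=2|t|$ shows that, for $|t|\le1$,
\begin{equation}
\label{eq:phi}
\int_{-K}^K|\phi(x-t)-\phi(x)|\,dx\le C|t|, \qquad \int_{-K}^K|\phi(x-t)-\phi(x)|^2\,dx\le C|t|^{2\alpha}.
\end{equation}
When $r=\frac32$, the second bound has an extra factor $\log(e/|t|)$.

\medskip

\emph{Step 2: curvature.} For a unit vector $v$, and $x$ with nonzero coordinates,
\[ \omega\,v^\top(\nabla^2\|x\|_r)v=\beta(r-1)w(x)\min_{t\in\RR}\sum_j|x_j|^{r-2}(v_j-tx_j)^2 . \]
Fix a small $\eta>0$, and let $S_x$ be the projection onto the coordinates with $|x_j|\ge\eta$. For $\|\theta\|_\infty\le\eta/2$, let $e_{x,\theta}$ be the unit vector along $S_x(x-\theta)$, or zero if $S_x=0$. For $x\in[-K,K]^d$, dropping the other coordinates from the sum gives
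\[ \omega\nabla^2\|x-\theta\|_r\succeq c_\eta(S_x-e_{x,\theta}e_{x,\theta}^\top), \qquad |e_{x,\theta}-e_{x,0}|\le2\|\theta\|_\infty/\eta . \]
For a small constant $t_1$, the volume of a tube gives
\[ P\{\dist(X,\RR v)\le t_1d^{1/2}\}\le2K^{2d+1}d^{1/2}(Ct_1)^{d-1}\le\tfrac12 . \]
Also, $|X-S_XX|\le\eta d^{1/2}$ and $|S_XX|\le Kd^{1/2}$. So, for $\eta\le t_1/2$, we have $P\langle e_{X,0},v\rangle^2\le1-t_1^2/(8K^2)$. On the other hand, $P|S_Xv|^2\ge1-2K^2\eta$. Taking $\eta$ small yields $P(S_X-e_{X,0}e_{X,0}^\top)\succeq cI$, and therefore $cI\preceq D-M\preceq CI$.

To pass to the sample, apply Hoeffding's inequality to the $d\le n$ diagonal entries of $\PP_nS_X$, and Chebyshev's inequality in Frobenius norm to $\PP_ne_{X,0}e_{X,0}^\top$. With probability at least $1-C/n$,
\begin{equation}
\label{eq:curv}
\nabla^2F\succeq cnI \quad\text{almost everywhere on } \{\|\theta\|_\infty<3n^{-1/3}\}.
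\end{equation}

\medskip

\emph{Step 3: the size of $\theta$.} If $(D-M)x=y$, then
\[ |(Mx)_j|\le Cd^{-1/2}|x|\le Cd^{-1/2}|y|\le C\|y\|_\infty, \]
and so $\|x\|_\infty\le C\|y\|_\infty$. Thus $m_j$ is an average of centered iid variables bounded by $CL_i^r$, where $L_i=1+1/N(X_i)$. Given the data, $\theta_j\sim\nm(m_j,\sigma_j^2)$, with nonrandom $\sigma_j^2\asymp1/n$. It follows that $n^{1/2}m_j$, $n^{1/2}\theta_j$, and $n^{1/2}N(\theta)$ have bounded moments. So the event
\[ \G=\bigl\{\min_iN(X_i)\ge n^{-1/4},\ \|\theta\|_\infty\le n^{-1/3}\bigr\} \]
satisfies $\Pr(\G^c)\le Cn^{-k}$ for any prescribed $k$.

The conditional density of $n^{1/2}\theta_j$ at $t$ is at most $C(1+n^{1/2}|m_j|)^k(1+|t|)^{-k}$. By Cauchy--Schwarz, any data-dependent function $Z\ge0$ therefore satisfies
\begin{equation}
\label{eq:random}
\E\{Z(\theta_j)1_\G\}\le C\int_{|t|\le n^{1/2}}\{\E Z(n^{-1/2}t)^2\}^{1/2}(1+|t|)^{-k}\,dt .
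\end{equation}
This inequality takes care of the dependence between $\theta$ and the data.

\medskip

\emph{Step 4: proof of (a).} Write $w_i=w(X_i)$, $w_i(\theta)=w(X_i-\theta)$, and $\phi_{ij}(t)=\phi(X_{ij}-t)-\phi(X_{ij})$. Then
\begin{equation}
\label{eq:split}
\partial_jg=-\beta\{Y_j(\theta_j)+R_j\}+\lambda(\theta_j-\mu_j),
\end{equation}
where
\[ Y_j(t)=\sum_i\{w_i\phi_{ij}(t)+D_jt\}, \qquad R_j=\sum_i\{w_i(\theta)-w_i\}\phi(X_{ij}-\theta_j)-n(M\theta)_j . \]
Since $\|\psi\|_\infty\le d$, the fourth moments of $Y_j(\theta_j)$ and $R_j$ are bounded by a fixed power of $n$. So $\G^c$ contributes negligibly to their second moments.

By Step~1, $|\E Y_j(t)|\le Cnt^2$ for $|t|\le1$. By \eqref{eq:cond}, \eqref{eq:phi}, and the boundedness of $\phi_{ij}(t)$, the fourth central moment of $Y_j(t)$ is at most $C(1+n|t|^{2\alpha})^2$. Now \eqref{eq:random} gives $\E Y_j(\theta_j)^2\le Cn^{1-\alpha}$. For $r=\frac32$, the logarithm in \eqref{eq:phi} changes this bound to $C\log(en)$.

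Next let $T_j(t)=\sum_iL_i^{3r}|\phi_{ij}(t)|$. Rosenthal's inequality, \eqref{eq:cond}, and \eqref{eq:phi} give $\E T_j(t)^8\le C\{(n|t|)^8+n\}$ for $|t|\le1$. So $\E\{T_j(\theta_j)^41_\G\}\le Cn^2$ by \eqref{eq:random}.

On $\G$ we have $N(X_i-\theta)\asymp N(X_i)$ and $|w_i(\theta)-w_i|\le CL_i^rN(\theta)$. The difference $N(X_i-\theta)^r-N(X_i)^r$ is $O\{N(\theta)\}$. By convexity, it is within $rd^{-1}\sum_l|\theta_l\phi_{il}(\theta_l)|$ of $-rd^{-1}\langle\phi(X_i),\theta\rangle$. Expanding $w=(N^r)^{(1-r)/r}$ as a function of $N^r$ gives
\[ \Bigl|w_i(\theta)-w_i-\frac{r-1}{d}N(X_i)^{1-2r}\langle\phi(X_i),\theta\rangle\Bigr|\le CL_i^{3r}\Bigl\{\frac1d\sum_l|\theta_l\phi_{il}(\theta_l)|+N(\theta)^2\Bigr\}. \]
Let $\widehat M$ be the empirical version of $M$. Then, on $\G$,
\[ |R_j|\le n\sum_l|\widehat M_{jl}-M_{jl}|\,|\theta_l|+C\Bigl\{\frac1d\sum_l|\theta_l|T_l(\theta_l)+N(\theta)^2\sum_iL_i^{3r}+N(\theta)T_j(\theta_j)\Bigr\}. \]
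Each $\widehat M_{jl}-M_{jl}$ has $L^4$ norm at most $Cd^{-1}n^{-1/2}$. So Cauchy--Schwarz gives $\E R_j^2\le C$. Summing \eqref{eq:split} in squares over $j$,
\begin{equation}
\label{eq:J}
\E J^2\le Cn^{-1}\E|\nabla g|^2\le C\eps_{n,r}^2 .
\end{equation}

On the event \eqref{eq:curv}, apply Lemma~\ref{lem:upper} with $\kappa=cn$ and $\chi=1\wedge(2-n^{1/3}\|\theta\|_\infty)_+$. This gives
\[ \TV(\Pi_n,Q)\le CJ+C\,Q(\|\theta\|_\infty>n^{-1/3})^{1/2}. \]
Taking expectations proves (a), since \eqref{eq:curv} fails with probability at most $C/n$.

\medskip

\emph{Step 5: reduction of (b) to one coordinate.} Let $\bar\sigma_j=H_{jj}^{-1/2}\asymp n^{-1/2}$ and $\zeta_j=\bar\sigma_j\{H(\theta-m)\}_j$. Under $Q$, the variable $\zeta_j$ is standard normal, and it is independent of the vector obtained from $\theta$ by subtracting $\bar\sigma_j\zeta_j$ from the $j$th coordinate. With $\He_2(t)=t^2-1$ and $\He_3(t)=t^3-3t$, integration by parts in $\zeta_j$ and \eqref{eq:split} give
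\begin{equation}
\label{eq:bj}
b_j:=Q\{g\He_3(\zeta_j)\}=-\beta\bar\sigma_j\,Q\bigl[\{Y_j(\theta_j)+R_j\}\He_2(\zeta_j)\bigr].
\end{equation}
We will show that, for large $d$,
\begin{equation}
\label{eq:claim}
\Pr(|b_j|\ge cn^{-\alpha/2})\ge0.9, \qquad j=1,\ldots,d.
\end{equation}

This implies (b), as follows. By Markov's inequality, with probability at least $0.8$, the inequality $|b_j|\ge cn^{-\alpha/2}$ holds for at least half of the indices. The correlation matrix $(\varrho_{jl})$ of the $\zeta_j$ has bounded operator norm. So the Gram matrix $(6\varrho_{jl}^3)$ of the $\He_3(\zeta_j)$ has bounded absolute row sums. Taking $\Xi$ proportional to $\sum_jb_j\He_3(\zeta_j)$ in Lemma~\ref{lem:lower} then gives $b\ge c(\sum_jb_j^2)^{1/2}\ge c\eps_{n,r}$. By (a) and \eqref{eq:J}, $J+\TV(\Pi_n,Q)\le C\eps_{n,r}$ with probability at least $0.9$. When $\eps_{n,r}$ is small enough, Lemma~\ref{lem:lower} gives (b).

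To prove \eqref{eq:claim}, let $k(y)=\E\{\phi(y-\zeta)\He_2(\zeta)\}$, where $\zeta\sim\nm(0,1)$. This is the second derivative of $y\mapsto\E\phi(y-\zeta)$. It satisfies $|k(y)|+|k'(y)|\le C(1+|y|)^{r-3}$, and it is not identically zero if $r\ne2$. The correlation of $\theta_j$ with $\zeta_j$ is $\bar\sigma_j/\sigma_j\asymp1$, so Mehler's formula gives
\[ Q\{Y_j(\theta_j)\He_2(\zeta_j)\}=\frac{\bar\sigma_j^2}{\sigma_j^2}\,Z_j(m_j/\sigma_j), \qquad Z_j(t)=\sigma_j^{r-1}\sum_iw_i\,k(X_{ij}/\sigma_j-t). \]
By Step~3, $m_j/\sigma_j$ is bounded in probability. Limits below are taken as $d\to\infty$, uniformly over $n\ge d$, $j$, and everything allowed by the hypotheses. By Step~1, uniformly for $t$ in a compact set,
\begin{align}
\E Z_j(t)&=n\sigma_j^2\,\E A_j''\{\sigma_j(t+\zeta)\}=n\sigma_j^2A_j''(0)+o(1), \label{eq:mean}\\
\var Z_j(t)+\var Z_j'(t)&\le Cn^{3/2-r}\int_{|y|\le Cn^{1/2}}(1+|y|)^{2r-6}\,dy. \label{eq:var}
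\end{align}

\medskip

\emph{Step 6: the case $r<\frac32$.} Here $n^{1-\alpha}=n^{3/2-r}\to\infty$. The term $R_j$ in \eqref{eq:bj} and the mean \eqref{eq:mean} are of order one, so they are negligible on the scale $n^{(1-\alpha)/2}$. Put $\tilde Z_j=n^{-(1-\alpha)/2}(Z_j-\E Z_j)$. By \eqref{eq:var}, these processes are tight for uniform convergence on compact sets. Moreover, $\liminf\var\tilde Z_j(t)\ge c\int k^2>0$, because $w\ge c$ and $p_j\ge1/(2K)$ on a fixed neighborhood of zero.

Before centering, the summands of $\tilde Z_j(t)$ are bounded by $Cn^{-1/4}w_i|k(X_{ij}/\sigma_j-t)|$. Those of $m_j/\sigma_j$ are centered and bounded by $Cn^{-1/2}L_i^r$. The function $k$ is bounded and integrable. So \eqref{eq:cond} shows that the fourth moments of all these summands add up to $O(n^{-1/2})$, and that the covariance of $\tilde Z_j(t)$ and $m_j/\sigma_j$ is $O(n^{-1/4})$.

By Lyapunov's theorem, any sequence of pairs $(\tilde Z_j,m_j/\sigma_j)$ with $d\to\infty$ has a subsequence converging in law to a pair $(Z,T)$. Here $Z$ is a continuous Gaussian process with positive variance at every point, and $T$ is independent of $Z$. Along this subsequence, $\tilde Z_j(m_j/\sigma_j)$ converges in law to $Z(T)$, which has no atom at zero. Hence there is $c>0$ such that $\Pr\{|\tilde Z_j(m_j/\sigma_j)|\ge c\}\ge0.95$ for all large $d$. This proves \eqref{eq:claim}.

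\medskip

\emph{Step 7: the case $r>\frac32$.} Now $\alpha=1$, and the right side of \eqref{eq:var} tends to zero. Since that bound covers the derivative, $Z_j-\E Z_j\to0$ in probability, uniformly on compact sets. By \eqref{eq:mean}, $|Z_j(m_j/\sigma_j)|\ge c$ with probability tending to one. It remains to show that $Q\{R_j\He_2(\zeta_j)\}\to0$ in probability.

Let $\theta^0$ be $\theta$ with its $j$th coordinate set to zero. Any function that is affine in $\theta_j$, with coefficients depending on $\theta^0$ and the data, is $Q$-orthogonal to $\He_2(\zeta_j)$. In the definition of $R_j$, write
\[ w_i(\theta)-w_i=\{w_i(\theta^0)-w_i\}+\{w_i(\theta)-w_i(\theta^0)\}. \]
On $\G$, the first difference is at most $CL_i^rN(\theta)$. Expanding in $N^r$ as in Step~4, the second is at most $CL_i^{3r}|\theta_j|/d$, and it is within $CL_i^{3r}\{|\theta_j\phi_{ij}(\theta_j)|+\theta_j^2\}/d$ of a linear function of $\theta_j$. Therefore, for some $\tilde R_j$ that is affine in $\theta_j$,
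\begin{equation}
\label{eq:last}
|R_j-\tilde R_j|\le CN(\theta)U_j(\theta_j)+\frac Cd\Bigl\{|\theta_j|T_j(\theta_j)+\theta_j^2\sum_iL_i^{3r}\Bigr\} \quad\text{on } \G,
\end{equation}
where $U_j(t)=\sum_iL_i^r|\phi_{ij}(t)+t\phi'(X_{ij})|$. We set $\tilde R_j=0$ unless the data and $\theta^0$ satisfy the conditions defining $\G$. Then $\E\tilde R_j^2$ is bounded by a fixed power of $n$, and $\G^c$ again contributes negligibly.

By Step~4, the second term in \eqref{eq:last} has $L^2$ norm $O(1/d)$ on $\G$. For the first, since $r>\frac32$, we can choose $p>1$ such that $\phi'$ is locally in $L^{2p}$. By \eqref{eq:cond} and the continuity of translation in $L^{2p}$, the $L^{2p}$ norm of $U_j(t)/(n|t|)$ is bounded for $|t|\le1$, and it tends to zero as $t\to0$, uniformly in $n$. So \eqref{eq:random} and dominated convergence give $\E\{U_j(\theta_j)^p1_\G\}=o(n^{p/2})$. H\"older's inequality now yields $\E|(R_j-\tilde R_j)\He_2(\zeta_j)|\to0$. This proves \eqref{eq:claim}, and with it the theorem. \qed

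\end{document}
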